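# HOW SLOWLY THE SOR MULTIPLIERS OF A PERTURBED LINEAR PROGRAM CAN CONVERGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least 2-norm solution of a linear program can be computed by applying SOR (successive overrelaxation) to the dual of a quadratic perturbation with parameter $\varepsilon$. For linearly independent active constraints, Lucidi showed that the multipliers are affine in small $\varepsilon$ and that extrapolating them gives an exact stopping test. We drop this assumption and study the multipliers that SOR computes from a fixed starting point. For every solvable program they converge as $\varepsilon\to0$, with a primitive recursive modulus of convergence. This is best possible: for every relaxation factor, any prescribed primitive recursive modulus fails for a suitable program and starting point, even with a unique solution and only one active constraint more than there are variables. We also give a program in two variables on which, with relaxation factor one and zero start, the test fails for all small $\varepsilon$.

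AMS (MOS) Subject Classifications: 90C05, 90C20, 90C31

Key Words: Linear programming, Successive overrelaxation, Degeneracy, Lower bounds

## SIGNIFICANCE AND EXPLANATION

When a linear program has many dual solutions, an iterative method makes its own choice among them. The choice made by SOR from a fixed start always settles as the perturbation is removed. It can settle more slowly than any prescribed iterated logarithm.

## 1. INTRODUCTION

Consider a solvable linear program

$$\text{Max } c^Tx\quad\text{s.t. } Ax\le b,\tag{1}$$

where $A\in R^{m\times n}$ has nonzero rows, and its perturbation

$$\text{Min } \tfrac{\varepsilon}{2}x^Tx-c^Tx\quad\text{s.t. } Ax\le b.\tag{2}$$

We say that (1) is in standard form if its last $n$ constraints are $x\ge0$. For all small $\varepsilon>0$, the solution $x(\varepsilon)$ of (2) is the least 2-norm solution $x^*$ of (1); see [2] and [3].

Lucidi [1] gave a test for recognizing that $\varepsilon$ is small enough. From multipliers $\lambda(\varepsilon)$ of (2) and a ratio $\theta\in(0,1)$, form

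$$\hat\lambda(\varepsilon)=\frac{\lambda(\theta\varepsilon)-\theta\lambda(\varepsilon)}{1-\theta}.\tag{3}$$

If $x(\varepsilon)=x(\theta\varepsilon)$ and $\hat\lambda(\varepsilon)\ge0$, then $x(\varepsilon)=x^*$ and $\hat\lambda(\varepsilon)$ is dual optimal. He proved that, if the constraints active at $x^*$ are linearly independent, then $\lambda(\varepsilon)$ is affine for small $\varepsilon$ and the test is eventually passed.

For a fixed $\varepsilon$, linear independence is now known to be unnecessary. Iusem and De Pierro [4] proved linear convergence of the primal SOR iterates without it, and Luo and Tseng [5] proved the same for the multipliers. Long periods of stalling are analysed in [6] and [7]. These results leave open how the multiplier selected by SOR behaves as $\varepsilon\to0$, which is what the test depends on. We know of no earlier convergence theorem or lower bound for this selection.

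Section 2 gives estimates for SOR that are uniform in $\varepsilon$. In section 3 we show that the test can fail forever, and that for a fixed starting point the multipliers nevertheless converge, with a primitive recursive modulus. Section 4 contains the main result: no single primitive recursive modulus serves all programs and starting points, even when only $n+1$ constraints are active.

Two ideas in section 4 come from elsewhere. Oblique reflection in an orthant is known to produce spirals and to magnify perturbations [8], [9]. Nested accumulations of switching times were used by Asarin and Maler [10] for general systems with piecewise constant derivatives. Here both have to be produced inside a convergent descent method for a convex quadratic.

We write $A_j$ for row $j$ of $A$, $\|\cdot\|$ for the 2-norm, $e_j$ for a unit vector and $\mathbf 1$ for a vector of ones. A square matrix is called positive definite if its symmetric part is. The $q$-th iterate of a function $F$ is $F^{[q]}$. The letter $C$ denotes a constant that may change from line to line. Data are real and arithmetic is exact.

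## 2. UNIFORM ESTIMATES FOR THE SOR ALGORITHM

**SOR algorithm.** Fix $\omega\in(0,2)$ and $\lambda^0\ge0$, independent of $\varepsilon$. One sweep performs, for $j=1,\dots,m$ in turn,

$$\lambda_j\leftarrow\Big(\lambda_j+\frac{\omega}{\|A_j\|^2}\big(A_j(c-A^T\lambda)-\varepsilon b_j\big)\Big)_+ .$$

In standard form this is the LPSOR algorithm of [1]. From now on $\lambda(\varepsilon)$ denotes the limit of the iterates $\lambda^k$.

Put $t=1/\varepsilon$, $z^k=t\lambda^k$, $x^k=tc-A^Tz^k$ and $\Delta^k=z^{k+1}-z^k$. For a symmetric matrix $M$, let $\mathrm{Low}(M)$ be its lower triangle with the diagonal divided by $\omega$. With $B=\mathrm{Low}(AA^T)$, a sweep satisfies

$$y^{k+1}:=B\Delta^k+b-Ax^k\ge0,\qquad (y^{k+1})^Tz^{k+1}=0.\tag{4}$$

For $\gamma_0=(1/\omega-1/2)\min_j\|A_j\|^2>0$ and every $u$ we have

$$u^TBu\ge\tfrac12\|A^Tu\|^2+\gamma_0\|u\|^2.\tag{5}$$

**LEMMA 1.** Let $A^Tv=0$ and $\eta=Bv+b-A\bar x$, with $\eta^Tv=0$. Put $\Psi^k=\frac12\|x^k-\bar x\|^2+\eta^Tz^k$. If $v^Ty^{k+1}\ge0$, then

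$$\gamma_0\|\Delta^k-v\|^2\le\Psi^k-\Psi^{k+1}.$$

**PROOF.** Let $u=\Delta^k-v$. By (4), $(\Delta^k)^Ty^{k+1}\le0$, so $u^T(y^{k+1}-\eta)\le-\eta^T\Delta^k$. On the other hand, $y^{k+1}-\eta=Bu-A(x^k-\bar x)$ and $A^Tu=x^k-x^{k+1}$. Hence (5) gives

$$u^T(y^{k+1}-\eta)\ge\gamma_0\|u\|^2+\tfrac12\|x^{k+1}-\bar x\|^2-\tfrac12\|x^k-\bar x\|^2.\qquad\square$$

The next proof follows the error bound method of [5]. Its uniformity comes from a theorem of Yen [11]: the projections of any point on two nonempty sets $\{Ax\le b\}$ and $\{Ax\le b'\}$ differ by at most $C\|b-b'\|$, where $C$ depends only on $A$.

**PROPOSITION 1.** Let $x(\varepsilon)=x^*$, $\eta^*=b-Ax^*$ and $g^k=\frac12\|x^k-x^*\|^2+(\eta^*)^Tz^k$. There are $C$ and $\varrho\in(0,1)$, depending only on $A,\omega,\eta^*$, such that

a) $\|x^k-x^*\|+\|\Delta^k\|\le C(\varrho^k\|x^0-x^*\|+1)$;

b) $\sum_{k\ge Cg^0}\|\Delta^k\|\le C$ and $\sum_{k\ge0}\|\Delta^k\|\le C(g^0+1)$.

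**PROOF.** a) By (4), $x^{k+1}$ is the projection of $tc$ on $\{x:Ax\le b+(B-AA^T)\Delta^k\}$. Yen's theorem gives

$$\|x^{k+1}-x^*\|\le C\|\Delta^k\|,\qquad\|y^{k+1}-\eta^*\|\le C\|\Delta^k\|.\tag{6}$$

Lemma 1 with $v=0$ gives $\gamma_0\|\Delta^k\|^2\le g^k-g^{k+1}$, and therefore

$$\gamma_0\|\Delta^k\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2+\|\eta^*\|^2/\gamma_0 .$$

With (6) this yields $\|x^{k+1}-x^*\|^2\le\varrho^2\|x^k-x^*\|^2+C$, and a) follows.

b) If $\|\Delta^k\|$ is below a suitable positive constant, (6) shows that $y_j^{k+1}>0$ whenever $\eta_j^*>0$. Then $(\eta^*)^Tz^{k+1}=0$, so $g^{k+1}\le C\|\Delta^k\|^2\le C(g^k-g^{k+1})$. Otherwise $g^k-g^{k+1}$ exceeds a positive constant. In both cases

$$g^{k+1}\le g^k-\delta\min\{1,g^k\}$$

for a fixed $\delta>0$. For $k\ge g^0/\delta$, therefore, $g^k$ is at most 1 and decreases geometrically. Since $\gamma_0\|\Delta^k\|^2\le g^k$, the first bound follows. For the second, apply the Cauchy–Schwarz inequality to the earlier steps. □

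## 3. PERTURBATION OF DEGENERATE LINEAR PROGRAMS

**THEOREM 1.** Apply SOR with $\omega=1$ and $\lambda^0=0$ to the perturbations of

$$\text{Max } x_1\quad\text{s.t. } x_1\le2,\ \ -x_1-x_2\le-2,\ \ x_1\le1,\ \ x_1-x_2\le0,\ \ x\ge0 .$$

Then $x(\varepsilon)=x^*$ for every $\varepsilon>0$. However, $\hat\lambda_2(\varepsilon)<0$ for every $\theta\in(0,1)$ and every $\varepsilon\le\min\{1,(1-\theta)/\theta\}$.

**PROOF.** The point $x^*=(1,1)$ both maximizes $x_1$ and minimizes the norm on the feasible set, so $x(\varepsilon)=x^*$.

In the coordinates $p=x_1-1$, $q=1-x_2$, the first four constraints are $p\le1$, $q\le p$, $p\le0$, $p+q\le0$, and the starting point is $(t-1,1)$. The sign constraints will hold whenever they are visited. Let $t\ge1$ and $N=\lfloor t\rfloor$. Let $f_k$ and $q_k$ be the values of $p+z_1$ and $q$ before sweep $k=1,2,\dots$.

While $f_k\ge q_k$, a sweep leaves $z_2=0$ and passes through the points $(\min\{f_k,1\},q_k)$, $(0,q_k)$ and $(-q_k/2,q_k/2)$. Thus

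$$q_k=2^{1-k},\qquad f_{k+1}=(f_k-1)_+-q_{k+1}.$$

By induction, $f_k=t-k-1+q_k\ge q_k$ for $k<N$, and $-q_N\le f_N<q_N$.

Put $h=(q_N+f_N)/2$. Sweep $N$ sets $z_1=0$ and $z_2=(q_N-f_N)/2$, and passes through $(h,h)$, $(0,h)$ and $(-h/2,h/2)$. The next sweep adds $h/2$ to $z_2$ and reaches $(0,0)$, after which nothing changes. Hence

$$\lambda_2(\varepsilon)/\varepsilon=(3q_N-f_N)/4\in(2^{-N},2^{1-N}].$$

If $\varepsilon\le(1-\theta)/\theta$, then $\lfloor t/\theta\rfloor>N$, so $\lambda_2(\theta\varepsilon)<\theta\lambda_2(\varepsilon)$. □

Thus the finite termination in [1, Proposition 3] can fail without linear independence. We now show what remains true. Call $F$ a *modulus* for $\lambda(\cdot)$, with limit $\lambda^*$, if for all integers $N\ge1$

$$\|\lambda(\varepsilon)-\lambda^*\|\le1/N\quad\text{whenever } 0<\varepsilon\le1/F(N).$$

**THEOREM 2.** For every solvable program (1), every $\omega\in(0,2)$ and every fixed $\lambda^0\ge0$, the multipliers $\lambda(\varepsilon)$ converge as $\varepsilon\to0$ to a dual optimal solution $\lambda^*$. They have a primitive recursive modulus, which depends on these data.

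**PROOF.** We consider only $\varepsilon\le1$ with $x(\varepsilon)=x^*$, and write $\lambda_\varepsilon^k$ for the iterates.

*Step 1: the first and last sweeps.* Let $k_\varepsilon$ be the least $k$ with $t\varrho^k\le1$. Since $\|x^0-x^*\|\le Ct$, Proposition 1a gives

$$\|\lambda_\varepsilon^{k_\varepsilon}-\lambda_\varepsilon^k\|\le C(\varrho^k+\varepsilon k_\varepsilon),\qquad k\le k_\varepsilon.\tag{7}$$

Define the path $\ell_\varepsilon(\tau)=\lambda_\varepsilon^{k_\varepsilon+\lfloor t\tau\rfloor}$. A sweep is Lipschitz in $(\lambda,\varepsilon)$, so $\|\lambda_\varepsilon^k-\lambda_{\varepsilon'}^k\|\le C^k\varepsilon$ for $\varepsilon'\le\varepsilon$. Take for $k$ the integer part of a small multiple of $\log t$, and use (7) for both parameters. For some $\alpha>0$ we obtain

$$\|\ell_\varepsilon(0)-\ell_{\varepsilon'}(0)\|\le C\varepsilon^\alpha.\tag{8}$$

From sweep $k_\varepsilon$ on, $x^k$ and $\Delta^k$ are bounded uniformly in $\varepsilon$. Also $g^{k_\varepsilon}\le Ct$ by (7). Proposition 1b, applied from that sweep, gives a constant $T$ such that

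$$\|\ell_\varepsilon(T)-\lambda(\varepsilon)\|\le C\varepsilon.\tag{9}$$

*Step 2: motion near a face.* For $J\subset\{1,\dots,m\}$, consider the cone $\{v:A^Tv=0,\ v_j\ge0\text{ for }j\notin J\}$. Since $B$ is positive definite, the variational inequality for $v\mapsto Bv+b$ on this cone has a solution $v_J$. By Farkas' lemma,

$$Bv_J+b=A\bar x+\eta,\qquad\eta\ge0,\qquad\eta_j=0\ \ (j\in J),\qquad\eta^Tv_J=0 .$$

Suppose that the coordinates of $\ell_\varepsilon$ in $J$ are positive on $[\tau_0,\tau_1]\subset[0,T]$, and that the others are at most $r$ at $\tau_0$. On the corresponding sweeps $y_j=0$ for $j\in J$. Lemma 1 therefore gives $\sum\|\Delta^k-v_J\|^2\le C(1+tr)$. There are at most $tT+1$ terms, so by Cauchy–Schwarz

$$\|\ell_\varepsilon(\tau_1)-\ell_\varepsilon(\tau_0)-(\tau_1-\tau_0)v_J\|\le C\sqrt{\varepsilon+r}.\tag{10}$$

*Step 3: induction on the face.* We construct primitive recursive functions $F_i(N)\ge N$, $0\le i\le m$, with the following property. Suppose $|J|\ge m-i$ and both $\ell_\varepsilon$ and $\ell_{\varepsilon'}$ have positive $J$-coordinates on $[\tau_0,\tau_1]$. If $\varepsilon$, $\varepsilon'$ and the distance between the paths at $\tau_0$ are at most $1/F_i(N)$, then their distance at $\tau_1$ is at most $1/N$.

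By (10) with $r=0$, we may take $F_0(N)=CN^2$.

Given $F_i$, let $N_1$ be a large integer multiple of $N^2$, and let $q$ be a large integer multiple of $N_1$. Divide $[\tau_0,\tau_1]$ into $q$ equal parts. For parameters at most $1/q$, each path moves by at most $1/N_1$ on each part. Put $F_{i+1}(N)=F_i^{[q]}(q)$.

Suppose that after $p<q$ parts the distance is at most $1/F_i^{[q-p]}(q)\le1/N_1$, as it is for $p=0$. There are two cases.

- Some coordinate $j\notin J$ of $\ell_\varepsilon$ exceeds $3/N_1$. It then stays positive for both paths on the next part. The property of $F_i$, applied to $J\cup\{j\}$, gives the bound for $p+1$.
- There is no such coordinate. Then (10) applies to both paths up to $\tau_1$, with $r=4/N_1$. The final distance is at most $C/\sqrt{N_1}\le1/N$.

If the second case never occurs, the final distance is at most $1/q$. This completes the induction.

Take $i=m$ and $J=\emptyset$. By (8) and (9), $\lambda(\varepsilon)$ satisfies the Cauchy criterion with a primitive recursive modulus. The limit is dual optimal because $A^T\lambda(\varepsilon)=c-\varepsilon x^*$ and $(\eta^*)^T\lambda(\varepsilon)=0$. □

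**REMARK.** It follows that $\hat\lambda(\varepsilon)\to\lambda^*\ge0$. So the sign condition of the test is eventually met within any positive tolerance, although by Theorem 1 it may never be met exactly.

## 4. LINEAR PROGRAMS WITH SLOWLY CONVERGING MULTIPLIERS

Define

$$\Phi_1(N)=N^2,\qquad\Phi_{l+1}(N)=\Phi_l^{[N]}(2),\qquad\nu_l(x)=\min\{N\ge1:\Phi_l(N)\ge x\}.$$

Then $\Phi_l(N)\ge\Phi_2(N)=2^{2^N}$ for $l\ge2$. Every primitive recursive function is eventually bounded by one of the $\Phi_l$ (see [12]).

**THEOREM 3.** For every $\omega\in(0,2)$ and $L\ge2$ there are a program (1) in standard form, a starting point $\lambda^0\ge0$ and a constant $C$ such that

a) the feasible set is a polytope with nonempty interior, the solution is unique, and exactly $n+1$ constraints are active at it;

b) for all sufficiently small $\varepsilon$,

$$\|\lambda(\varepsilon)-\lambda^*\|\ge C^{-\nu_L(1/\varepsilon)} .$$

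For $L=2$ the bound is of the order of a negative power of $\log(1/\varepsilon)$. For $L=3$ it decays more slowly than the reciprocal of every iterated logarithm.

The proof uses groups of three multipliers. A *clock* is a group that spirals to zero in phases of geometrically decreasing length. Each turn of a clock recharges the clock below it. The lowest clock drives an *amplifier*, whose content at least doubles in every sufficiently long turn. The amplifier starts with bounded content and ends with content $o(t)$, but each additional clock brings the final content much closer to $t$.

The first lemma lets us prescribe how these multipliers interact.

**LEMMA 2.** Every positive definite matrix $Q$ can be written as

$$Q=\Theta(G,K):=K^T\mathrm{Low}(G)K+\mathrm{Low}(K^TGK)-K^TGK,$$

with $G$ symmetric positive definite and $K$ of full column rank.

**PROOF.** The representable matrices form a convex cone: we can scale $G$, and we can add two representations by taking the direct sum of the $G$'s and stacking the $K$'s. By padding with zeros and by continuity, the closure of this cone contains $\Theta(G,K)$ for every positive semidefinite $G$ and every $K$.

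Take $G=\mathbf 1\mathbf 1^T$, and let the rows $k_i^T$ of $K$ sum to zero. Then

$$\Theta(G,K)=\omega^{-1}\sum_ik_ik_i^T+\sum_{i>j}k_ik_j^T .$$

The two rows $u,-u$ give $(2/\omega-1)uu^T$. Taking $N$ copies of each of $u/N,\ v/N,\ -u/N,\ -v/N$, in this order, gives $vu^T-uv^T$ in the limit $N\to\infty$. So the closure contains every matrix with positive semidefinite symmetric part. A convex set in finite dimension contains the interior of its closure. □

We now specify the dynamics. The vector $s\ge0$ of *counters* consists of a scalar $d$, clocks $p^{(L)},\dots,p^{(1)}\in R^3$ and an amplifier $a\in R^3$. At time $k=0$ we have $d=t$, and all other counters are zero. Coordinates in $R^3$ are numbered $0,1,2$ modulo 3, and $Pe_j=e_{j+1}$.

Numbers $\rho_l\in(0,1/4]$ will be chosen in Proposition 3. Put $\kappa_l=\rho_{l+1}/10$ for $l<L$, and $\kappa_L=1/2$. Define linear functions of $s-s^0$ by

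$$U_L=t-d,\qquad T^{(l)}=(I-\rho_lP)^{-1}(\kappa_lU_le_0-p^{(l)}),\qquad U_{l-1}=T^{(l)}_0,\tag{11}$$

and write $T=T^{(1)}$. The vector $T^{(l)}$ will record the time that clock $l$ has spent in each of its three kinds of phase. Let

$$Q_0=\begin{pmatrix}1&1/2&1\\ 1/2&1&-6\\ -1&6&1\end{pmatrix}.$$

We call $S=(Q_0a)_0=a_0+a_1/2+a_2$ the *signal*.

A *push* for $s$ is a nondecreasing vector sequence $Y^k$, with $Y^0=0$, such that $Y_j^k>Y_j^{k-1}$ only if $s_j^k=0$. We want the following equations to hold at each time $k$, where $Y$ and $\zeta$ stand for the appropriate blocks of a push and of an error term:

$$d=t-k+Y+\zeta,\tag{12}$$

$$(I+(1+\rho_l)P)\,p^{(l)}=-k\mathbf 1+(1+\kappa_l)U_le_0+Y+\zeta,\tag{13}$$

$$Q_0a=k(e_0-\mathbf 1)+T_1(e_1-e_0)+T_2(e_2-e_0)+\sigma e_0+Y+\zeta.\tag{14}$$

**PROPOSITION 2.** Fix $\omega$, $L$ and the $\rho_l$. For every $\sigma>0$ there are a program in standard form satisfying Theorem 3a, and a starting point, such that for large $t$ a subvector $s^k$ of $z^k$ satisfies (12)–(14). The errors $\zeta$ and the one-step changes of $s$ and $Y$ are bounded independently of $t$. After a time $k_1$ independent of $t$, they have a bound that is also independent of $\sigma$.

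**PROOF.** The equations have the form

$$\tilde Q(s^k-s^0)=-k\beta+\sigma\bar e+Y^k+\zeta^k,$$

where $\bar e$ is the unit vector of the counter $a_0$ and $\beta=\mathbf 1-\bar e$. The matrix $\tilde Q$ is block lower triangular. Its diagonal blocks $1$, $I+(1+\rho_l)P$ and $Q_0$ are positive definite.

Let the diagonal matrix $D$ multiply the $i$-th block by $\delta^i$. As $\delta\to0$, the matrix $D^{1/2}\tilde QD^{-1/2}$ tends to the block diagonal part of $\tilde Q$. Hence $Q=D\tilde Q$ is positive definite for a small fixed $\delta$.

Write $Q=\Theta(G,K)$ and $G=WW^T$, with $W$ square of order $h$. Put

$$A=\begin{pmatrix}-K^TW\\ W\end{pmatrix},\qquad z=\begin{pmatrix}s\\ w\end{pmatrix}.$$

The rows of $K^TW$ are independent, so there is a $u$ with $-K^TWu<0$ and no zero entry in $Wu$. Changing the signs of corresponding rows of $W$ and $K$ alters neither $K^TW$ nor $\Theta$. We may therefore assume that $Au<0$.

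The matrix $E=K^T\mathrm{Low}(G)W^{-T}$ has full row rank. Choose $x^*$ with $Ex^*=\sigma D\bar e$, and set

$$b=Ax^*+\binom{D\beta}{0},\qquad\lambda^0=\binom{s^0/t}{\Lambda\mathbf 1},\qquad c=A^T\lambda^0 .$$

These data do not depend on $t$, and $x^0=0$. For large $\Lambda$, the vector $c$ is a positive combination of the rows of $W$, so $x^*$ is the unique solution. Exactly $h+1$ constraints are active there, and $Au<0$ provides interior points.

By Proposition 1b, $z$ moves by at most $C(t+\|x^*\|^2+1)$, with $C$ independent of $\Lambda$. For large $\Lambda$ and $t$, the multipliers $w$ therefore stay positive, and their components of $y^k$ vanish.

For increments over one sweep we have $\Delta w=K\Delta s-W^{-T}\Delta x$. Multiply (4) by $(I,\ K^T)$, which annihilates $A$. The counter components of $y^{k+1}$ are then

$$(\mathrm{Low}(K^TGK)-K^TGK)\Delta s+K^T\mathrm{Low}(G)\Delta w+D\beta=Q\Delta s-E\Delta x+D\beta .$$

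Summing and multiplying by $D^{-1}$ gives (12)–(14), with $\zeta^k=D^{-1}E(x^k-x^*)$. The asserted bounds follow from Proposition 1a, since $A$ and $b-Ax^*$ do not depend on $\sigma$.

It remains to pass to standard form. Let $n=h+1$ and identify $R^h$ isometrically with $\mathbf 1^\perp\subset R^n$. Add $\mathbf 1$ to $c$. Append the constraint $\mathbf 1^Tx\le\bar b$ with starting multiplier 1, and then $x\ge0$ with starting multipliers 0.

The row $\mathbf 1^T$ is orthogonal to the old rows. For large $t$ it gives $\mathbf 1^Tx^k=\bar b(1-(1-\omega)^k)$. The component of $x^k$ in $\mathbf 1^\perp$ is bounded independently of $t$ and $\bar b$. So for large $\bar b$ we have $x^k>0$ for all $k\ge1$, and the sign constraints never act. They are also inactive at the solution, which has $h+2=n+1$ active constraints. □

In Lemmas 3 and 4 and Proposition 3, all times are at least $k_1$. Constants in $O(\cdot)$ may depend on the matrices just constructed and on the $O(1)$ bounds in a hypothesis. They do not depend on $t$, $\sigma$, the time or the sizes of the counters. Within an interval, $k$ is counted from its start.

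**LEMMA 3.** Let $Q$ be positive definite, $v\ge0$, $\eta=Qv-f\ge0$ and $\eta^Tv=0$. Suppose that on an interval $s^k\ge0$ and

$$Qs^k=\text{const}+kf+Y^k+O(1),$$

where $Y$ is a push and the steps of $s$ and $Y$ are $O(1)$. Then

$$\eta^Ts^k\le(\eta^Ts^0-\gamma k)_++O(1),$$

where $\gamma>0$ depends only on $Q$ and $\eta$.

**PROOF.** Consider first Lipschitz paths with $s\ge0$, $Q\dot s=f+\dot Y$ and $\dot Y\ge0$, where $\dot Y_j=0$ whenever $s_j>0$. Almost everywhere $\dot s^T\dot Y=0$, so

$$(\dot s-v)^TQ(\dot s-v)=(\dot s-v)^T(\dot Y-\eta)\le-\eta^T\dot s .$$

If $\eta^Ts>0$, some $j$ has $\eta_js_j>0$. Then $(Q(\dot s-v))_j=-\eta_j$, so the left side is at least a constant $2\gamma>0$. Thus $\eta^Ts$ decreases at rate at least $2\gamma$ whenever it is positive.

It follows that, for some $N$ depending only on the data and the $O(1)$ bounds, every window of $N$ steps satisfies

$$\eta^Ts^{k+N}\le(\eta^Ts^k-2\gamma N)_++\gamma N .$$

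Otherwise, take violating windows with $N\to\infty$, and divide time and space by $N$. Along a subsequence, the increments of $s$ and $Y$ converge uniformly and the initial coordinates converge in $[0,\infty]$. A coordinate with infinite limit receives no push. The limit contradicts the preceding paragraph.

Iterating the window inequality proves the lemma. □

The *content* of a clock is the sum of its coordinates. On an interval, clock $l$ is *charging* if $U_l=\text{const}+k+O(1)$, and *released* if $U_l=\text{const}+O(1)$. The amplifier is in *mode* $j$ if

$$Q_0a=\text{const}+k(e_j-\mathbf 1)+Y+O(1).$$

**LEMMA 4.** Write $p,\rho,\kappa$ for the data of clock $l$.

a) If the clock is charging from content $r$, then after $O(r+1)$ steps $p_1,p_2=O(1)$ and $p_0>0$. If $r=O(1)$, then throughout $p=\kappa ke_0+O(1)$ and $T^{(l)}=\text{const}+O(1)$.

b) Let the clock be released, with $p_1,p_2=O(1)$ initially. Define consecutive *phases* $j=0,1,2,\dots$, where phase $j$ ends as soon as $p_j=0$. Let $r_j$ be the value of $p_j$ at its start. In phase $j$, uniformly in $j$,

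$$p=r_je_j+k(\rho e_{j+1}-e_j)+O(1),\qquad T^{(l)}=\text{const}+ke_j+O(1).$$

In particular, the phase lasts $r_j+O(1)$ steps and $r_{j+1}=\rho r_j+O(1)$.

c) Let clock $l$ be released, and let clocks $1,\dots,l$ have total initial content $r$. After $O(r+1)$ steps their content is $O(1)$ and $T=\text{const}+O(1)$, with bounds independent of $r$. At any time when their content is $O(1)$, the signal is at least its initial value minus $2r+O(1)$.

d) The amplifier is in mode $j$ during phase $j$ of clock 1, and in mode 0 whenever $T=\text{const}+O(1)$. In mode $j$, starting from $a^0$, the quantity $(Q_0a)_j$ decreases by at most $O(1)$, and $\|a\|_1=O(\|a^0\|_1+1)$. After $\|a^0\|_1/\gamma$ steps the two coordinates other than $a_j$ are $O(1)$. Here $\gamma$ is an absolute constant.

**PROOF.** Put $\pi=1+\rho$.

a) Apply Lemma 3 with $f=(\kappa,-1,-1)$, $v=\kappa e_0$ and $\eta=(0,1+\pi\kappa,1)$. This bounds $p_1$ and $p_2$. Row 0 of (13) reads $p_0+\pi p_2=\text{const}+\kappa k+Y_0+O(1)$. Hence $p_0$ is positive after $O(r+1)$ steps and receives no further push. If $r=O(1)$, its total push is $O(1)$, and the formulas follow from this row and (11).

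b) Fix a time $k$ in phase $j$. Let $k'\le k$ be the last time in the phase at which $p_{j-1}=0$. If there is none, which can happen only for $j=0$, let $k'$ be the start. Denote increments over $[k',k]$ by $\delta$, and put $N=k-k'$ and $X=\delta p_{j-1}$.

Coordinate $j-1$ is not pushed after $k'$, and coordinate $j$ can be pushed only at the last step of the phase. Rows $j$, $j+1$ and $j-1$ of (13) give in turn

$$\delta p_j=-N-\pi X+O(1),$$

$$\delta p_{j+1}\ge\rho N+\pi^2X-O(1),$$

$$X\le-N-\pi\rho N-\pi^3X+O(1).$$

So $p_{j-1}=O(1)$ throughout the phase, with a bound independent of $j$. This bound for the preceding phase, or the hypothesis if $j=0$, shows that $p_{j+1}$ starts at $O(1)$.

Row $j$ now gives $p_j=r_j-k+O(1)$. Row $j+1$ shows that $p_{j+1}$ equals $\rho k+O(1)$ plus its push in the phase. That push stops after $O(1)$ steps, since $p_{j+1}$ is then positive. The formula for $T^{(l)}$ follows from (11).

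c) Lemma 3 with $v=0$ and $\eta=\mathbf 1$ reduces the content of clock $l$ to $O(1)$ in $O(r+1)$ steps. Meanwhile the lower clocks gain $O(r+1)$. From then on clock $l-1$ is released, and we repeat the argument.

For increments between any two times, (11) gives $\|\delta T^{(i)}\|_1\le2\|\delta p^{(i)}\|_1+|\delta U_i|$. Thus $\|\delta T\|_1\le2r+O(1)$ between the start and a time when the content is $O(1)$. The bound on the signal follows from row 0 of (14), which is

$$S=\sigma-T_1-T_2+Y+\zeta.\tag{15}$$

d) The modes follow from b) and (14). The bound on $(Q_0a)_j$ holds because $Y$ is nondecreasing. Lemma 3 with $v=0$ and $\eta=\mathbf 1-e_j$ controls the other two coordinates. Row $j$, used from the last zero of $a_j$ or from the start, then bounds $a_j$. □

An *$l$-run of size $r$* is an interval of at least $5r$ steps on which clock $l$ is released, and at whose start $p^{(l)}=re_0+O(1)$ and the lower clocks have content $O(1)$. Let $S$ and $S'$ be its initial and final signals.

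**PROPOSITION 3.** There are numbers $\rho_l\in(0,1/4]$, $\mu_l\in(0,1]$, $C_l>1$ and $\alpha\in(0,1)$, all independent of $L$ and of the $O(1)$ bounds, with the following properties. Put $\phi_1(x)=C_1x^{1-\alpha}$, and $\phi_l(x)=C_l^{\nu_l(x)}$ for $l\ge2$. For $l$-runs of sufficiently large size $r$:

a) clocks $1,\dots,l$ end with content $O(1)$, with a bound independent of the errors in their initial state;

b) $S'/r\to0$ if $r\to\infty$ and $S/r\to0$;

c) if $S$ is sufficiently large, then $S'\ge\mu_lS$ and $S'\ge r/\phi_l(r/S)$.

The thresholds for $r$ and $S$ may depend on the $O(1)$ bounds.

**PROOF.** We use induction on $l$.

a) Write $\rho=\rho_l$. Call phase $j$ of clock $l$ *large* if $r_j$ exceeds a suitable constant. Such a phase lasts at most $2r_j$ steps and satisfies $\rho r_j/2\le r_{j+1}\le r_j/2$. So the initial string of large phases takes at most $4r+O(1)$ steps. For $l=1$ it leaves content $O(1)$, and Lemma 4c applies.

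For $l\ge2$, let *round* $i$ consist of phases $3i$, $3i+1$ and $3i+2$. Call it large if $r_{3i}$ exceeds a sufficiently large constant.

In the first phase of a large round, clock $l-1$ is charging. By Lemma 4a and 4c, the clocks below it keep content $O(1)$ and $T=\text{const}+O(1)$. The other two phases last at least $\rho r_{3i}-O(1)$ steps. Since $\kappa_{l-1}=\rho/10$, they form an $(l-1)$-run of size $R_i=\kappa_{l-1}r_{3i}$.

By induction, this run leaves the lower clocks with content $O(1)$, and the errors do not accumulate from round to round. At the first round that is not large, the total content is $O(1)$. Lemma 4c now gives a).

b) Fix $i$. After $i$ phases if $l=1$, or $i$ rounds if $l\ge2$, the signal is $o(r)$ by Lemma 4d and induction. The clocks then have content at most $\rho^ir+O(1)$. By Lemma 4c they settle in $O(\rho^ir+1)$ steps, during which the signal changes by at most that order. Afterwards the amplifier is in mode 0. Hence $\limsup S'/r=O(\rho^i)$, and we let $i\to\infty$.

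c) *The case $l=1$.* Let $u_j$ be the value of $(Q_0a)_j$ at the start of phase $j$, so that $u_0=S$. With $\gamma$ from Lemma 4d, let $J$ be the first index with $r_J<4u_J/\gamma$.

We claim that $\|a\|_1\le2u_j+O(1)$ at the start of each phase $j\le J$. This is clear for $j=0$. If it holds for some $j<J$ and $u_j$ is large, the phase is long enough for Lemma 4d. It ends with $a_j\ge u_j-O(1)$ and the other coordinates $O(1)$. Thus $u_{j+1}=q_ja_j+O(1)$, where $(q_0,q_1,q_2)=(1/2,6,1)$. This proves the claim for $j+1$ and gives $u_{j+1}\ge0.9\,q_ju_j$.

Since $3(0.9)^3>2$, we obtain $u_j\ge0.4\cdot2^{\lfloor j/3\rfloor}S$ for $j\le J$. So the $u_j$ do stay large, $J$ is finite, and phases $0,\dots,J$ are large.

We have $(Q_0a)_j\le12(Q_0a)_0$ for all $a\ge0$. Hence phase $J$ ends with signal at least $u_J/12-O(1)$. By part a) and Lemma 4c, the rest of the run loses at most

$$2\rho_1r_J+O(1)\le8\rho_1u_J/\gamma+O(1).$$

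Choose $\rho_1=\min\{1/4,\gamma/400\}$. Then $S'\ge u_J/20$, and therefore

$$S'\ge\mu_1\max\{2^{J/3}S,\ (\rho_1/2)^Jr\}$$

for an absolute constant $\mu_1$. Define $\alpha$ by $2^{(1-\alpha)/3}(\rho_1/2)^\alpha=1$. A weighted geometric mean gives $S'\ge\mu_1S^{1-\alpha}r^\alpha$, as required.

*From $l$ to $l+1$.* There are integers $\Gamma\ge2$ and $q$, depending only on $\phi_l$, such that

$$\phi_l(\xi)\le\xi/2\quad(\xi\ge\Gamma),\qquad\phi_l^{[q]}(\Phi_l(N))\le N\quad(N\ge\Gamma).\tag{16}$$

This is clear for $l=1$. For $l\ge2$, the function $\phi_l$ is eventually bounded by a power of the logarithm. Three applications take $\Phi_l(N)$ first to at most $C_l^N$, then to at most a power of $N$, and then below $N$.

Choose $\rho=\rho_{l+1}\le1/4$ with $8\rho^3\le\mu_l$. In an $(l+1)$-run, let $S_i$ be the signal at the start of round $i$. Put $R_i=\kappa_lr_{3i}$ and $\xi_i=2R_i/S_i$.

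Suppose that round $i$ and $S_i$ are large. Charging loses only $O(1)$ of the signal, so the $l$-run in this round starts with signal at least $S_i/2$. The induction hypothesis and Lemma 4c give

$$S_{i+1}\ge\max\{\mu_lS_i/2,\ \ R_i/\phi_l(\xi_i),\ \ (1-2\xi_i)S_i\}.\tag{17}$$

Also $\rho^3/2\le R_{i+1}/R_i\le2\rho^3$, and hence

$$\xi_{i+1}\le\min\{\xi_i/2,\ \phi_l(\xi_i)\}.\tag{18}$$

Let $i^*$ be the first index with $\xi_{i^*}\le\Gamma$. Before $i^*$ the signal does not decrease from round to round, by (16) and (17), and the rounds are large because $R_i>S_i\ge S$. Since $\xi_0\le r/S$, it follows from (16), (18) and the definition of $\Phi_{l+1}$ that

$$i^*\le q\,\nu_{l+1}(r/S).$$

At that round,

$$S_{i^*}\ge2R_{i^*}/\Gamma\ge\kappa_l(\rho^3/2)^{i^*}r/\Gamma .$$

From $i^*$ on we have $\xi_{i^*+j}\le2^{-j}\Gamma$. By (17), the remaining large rounds preserve at least the fraction

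$$2\mu_{l+1}:=\prod_{j\ge0}\max\{\mu_l/2,\ 1-2^{1-j}\Gamma\}>0$$

of the signal. In particular the signal stays large, so (17) continues to apply. After the large rounds only $O(1)$ more is lost, by Lemma 4c.

Thus $S'\ge\mu_{l+1}S_{i^*}$, which gives both inequalities for a suitable $C_{l+1}$. The new constants depend only on $\mu_l$ and $\phi_l$. □

**PROOF OF THEOREM 3.** Take the $\rho_l$ from Proposition 3 and the program from Proposition 2. The value of $\sigma$ is fixed below. Let $k_*$ be the first time at which $d=0$. For large $t$, (12) shows that $k_*=t+O(1)$ and that clock $L$ is charging on $[k_1,k_*]$.

Apply Lemma 4a. From a time bounded independently of $t$ until $k_*$, we have $p_1^{(L)},p_2^{(L)}=O(1)$, and the push of $p_0^{(L)}$ has a constant value $\bar Y\ge0$. This value is bounded independently of $t$. By (13) and (11),

$$p^{(L)}=(\kappa_LU_L+\bar Y)e_0+O(1),\qquad T^{(L)}=-\bar Y(I-\rho_LP)^{-1}e_0+O(1).$$

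So clock $L-1$ is released during this time. By Lemma 4c and 4d, at time $k_*$ the lower clocks have content $O(1)$, and the signal $S$ is bounded independently of $t$.

The matrices $(I-\rho_lP)^{-1}$ are nonnegative. Hence (11) gives $T^{(l)}\le O(1)$ at time $k_*$, successively for $l=L,\dots,1$. By (15), $S\ge\sigma-O(1)$. None of the $O(1)$ bounds depends on $\sigma$. We can therefore fix $\sigma$ so that $S$ exceeds both 1 and the threshold of Proposition 3c.

After $k_*$ we have $d=O(1)$ by Lemma 3, so clock $L$ is released forever. Every sufficiently long interval starting at $k_*$ is an $L$-run of size $r=t/2+\bar Y\le t$. Let $S_\infty$ be the limiting signal. Proposition 3b and 3c give

$$S_\infty/t\to0\quad(t\to\infty),\qquad S_\infty/t\ge\tfrac12C_L^{-\nu_L(t)} .$$

Recall that $\lambda=z/t$. The first relation shows that the amplifier coordinates of $\lambda^*$ vanish. The second then proves b). □

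**COROLLARY 1.** Let $F$ be primitive recursive, $\omega\in(0,2)$ and $\theta\in(0,1)$. There are a program as in Theorem 3a and a starting point for which $F$ is a modulus neither for $\lambda(\cdot)$ nor for $\hat\lambda(\cdot)$.

**PROOF.** We may enlarge $F$ so that it is strictly increasing. Put $F'(N)=N^2F(2N)$, and choose $L\ge2$ with $F'(2^{i^2})\le\Phi_L(i)$ for large $i$. Take the program of Theorem 3, and suppose that $F$ is a modulus for $\lambda$ or for $\hat\lambda$.

In both cases $\|\lambda(1/F'(N))-\lambda^*\|\le1/N$ for large $N$. In the second case, this follows from the boundedness of $\lambda(\varepsilon)$ by iterating

$$\lambda(\theta\varepsilon)-\lambda^*=\theta(\lambda(\varepsilon)-\lambda^*)+(1-\theta)(\hat\lambda(\varepsilon)-\lambda^*)$$

from a parameter in $(\theta/F(2N),1/F(2N)]$. With $N=2^{i^2}$, Theorem 3 gives $C^{-i}\le2^{-i^2}$ for all large $i$, which is false. □

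**REMARK.** i) For $\omega=1$, Theorem 3b also holds with $\lambda^0=0$, if a) is given up. In the proof of Proposition 2, before passing to standard form, follow each constraint coming from $W$ by its opposite, and take $c=A_1^T$. Each such pair of steps is an exact projection on a hyperplane. The first step from zero gives the same $d$ and $x$ as before. So all counters are unchanged for $k\ge1$.

ii) By Hoffman's error bound, the distance from $\lambda(\varepsilon)$ to the dual optimal set is always $O(\varepsilon)$. The slow motion is along this set, which in Theorem 3 is a line segment.

iii) The fixed starting point is essential to Theorem 3. If $x(\varepsilon)=x^*$ and the computation for $\theta\varepsilon$ starts from a multiplier for $\varepsilon$, then $g^0$ is bounded. By Proposition 1b the multiplier then changes by only $O(\varepsilon)$.
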